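# A sharp frequency threshold for the minimum discrepancy test with Fourier transform of a normal response

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many random frequencies the chi-squared dimension test of Weng and Yin (2022) can use when the response is $q$-variate normal and the weight matrix is the inverse of the plug-in covariance. The numbers of predictors and responses are fixed, and the $m$ frequencies are normal and independent of the data. The threshold is $m_n^*=(\log n)^q/(2^{q+1}q!)$. If $m\to\infty$ and $m\le(1-\varepsilon)m_n^*$, the chi-squared approximation holds under the linearity and coverage conditions, together with moment and nondegeneracy conditions. Conversely, for each $\varepsilon>0$ there is a fixed model satisfying these conditions in which it fails whenever $(1+\varepsilon)m_n^*\le m\le n^{1/4}$. The irrelevant predictors in this model are skewed, bounded, and independent of everything else. For $q\ge2$, the true dimension is rejected with probability tending to one. For $q=1$, the model can be chosen to make this probability arbitrarily close to one.

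*Key words and phrases:* Dimension test; Fourier transform; Minimum discrepancy; Sharp threshold; Sufficient dimension reduction.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $\beta^TX$ that carry all of its information about a response $Y\in\mathbb R^q$. The smallest such column space is the central subspace. Its dimension $d$ is usually chosen by a sequence of tests.

Sliced inverse regression (Li, 1991) estimates this subspace from the means of $X$ within slices of $Y$. Cook and Ni (2005) weighted the slice means optimally and obtained a chi-squared test for $d$. Because a multivariate response is hard to slice, Zhu, Zhu, and Wen (2010) and Weng and Yin (2018) used the functions $e^{i\omega^TY}$ instead. Weng and Yin (2022) combined the two ideas in the Fourier transform inverse regression estimator (FT-IRE), based on $m$ normally distributed frequencies. Their theory keeps $m$ fixed. They report that the estimates are insensitive to the frequencies once there are enough of them, and they warn that the covariance matrix may become singular when there are too many.

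In this paper, we find how far their chi-squared test extends to growing $m$. For a normal response and the plug-in weight matrix, and over the models satisfying the conditions of Section 2.3, it extends up to

$$m_n^*=\frac{(\log n)^q}{2^{q+1}\,q!}\tag{1.1}$$

and no further. For a scalar response this is $(\log n)/4$. The counterexample covers all larger $m$ up to $n^{1/4}$, and its estimated covariance matrix is invertible with probability tending to one.

The result differs from earlier work in three respects. First, the theory of tests with many moments, such as Donald, Imbens, and Newey (2003), gives sufficient growth conditions in terms of uniform bounds on an orthonormalized basis. We obtain a sufficient condition and a counterexample that match in the leading constant.

Second, the counterexample needs only polylogarithmically many moments and bounded independent noise. Bias from estimated optimal weights was documented by Altonji and Segal (1996). Boot and Ligtenberg (2025) derived many-moment limits under symmetry and found over-rejection under skewness in simulations. Li, Pan, and Zhou (2026) showed that the $F$ approximation to Hotelling's statistic can fail for heavy-tailed data with dimension comparable to $n$.

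Third, we analyze the test statistic itself. Polynomial least squares under normal sampling is known to require very large samples; Cohen and Migliorati (2017) observed exponential growth in the degree numerically. An inconsistent Gram matrix, however, need not cause over-rejection, as the symmetric case of Boot and Ligtenberg shows. Our proof identifies an upward bias that exceeds the chi-squared fluctuations.

Section 2 describes the span of the random frequencies and gives validity below the threshold. Section 3 presents the counterexample, and Section 4 discusses its scope. All proofs are in the Supplementary Material that follows Section 4.

## 2. The Test with Many Frequencies

### 2.1 The Minimum Discrepancy Statistic

Throughout, $p$, $q$ and $0\le d<p$ are fixed, $r=p-d$, and $Y$ has a nonsingular normal distribution. The observations $(x_i,y_i)$, $i\le n$, are i.i.d. The frequencies $\omega_1,\omega_2,\dots$ are i.i.d. from a fixed centered nonsingular normal distribution, independently of the data. This includes the law $N\{0,s\pi^2I/\mathrm E(Y^TY)\}$ of Weng and Yin (2022), for any fixed $s>0$.

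Let $k=2m$ and $F(y)=(\cos\omega_j^Ty,\ \sin\omega_j^Ty)_{j\le m}\in\mathbb R^k$. Put $\tilde x_i=x_i-\bar x$ and $\hat\Sigma=n^{-1}\sum\tilde x_i\tilde x_i^T$. Let $\hat\xi\in\mathbb R^{p\times k}$ and $\hat e_i\in\mathbb R^k$ be the slopes and residuals in the least squares regression of $F(y_i)$ on $(1,x_i)$. The plug-in covariance and the FT-IRE statistic are

$$\hat\Gamma=\frac1n\sum_{i=1}^n\hat e_i\hat e_i^T\otimes\hat\Sigma^{-1}\tilde x_i\tilde x_i^T\hat\Sigma^{-1},\qquad T_d=n\min_{\operatorname{rank}M\le d}\operatorname{vec}(\hat\xi-M)^T\,\hat\Gamma^{-1}\operatorname{vec}(\hat\xi-M).$$

The test compares $T_d$ with the $\chi^2_{r(k-d)}$ distribution.

The statistic is invariant under nonsingular affine transformations of $X$ and of $F$. It therefore depends on the frequencies only through the space $\mathcal F_m$ spanned by $1$ and the coordinates of $F$. Standardizing $Y$ only changes the covariance of the frequencies, so from now on $Y\sim N(0,I_q)$, with density $\gamma$.

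### 2.2 The Span of the Frequencies

Define
$$\ell=(2\,q!\,m)^{1/q}.$$
The polynomials of degree at most $\ell$ have asymptotically the same dimension as $\mathcal F_m$. The next lemma shows that the two spaces nearly coincide. Let $\mathbb B_R$ be the centered ball of radius $R$, and write $[g]_R=\sup_{\mathbb B_R}|g|$.

**Lemma 1.** *Fix $\delta\in(0,1)$. With probability tending to one as $m\to\infty$, the following hold for all $1\le R\le\ell^{2/3}$.*

1. *For each $f\in\mathcal F_m$, there is a polynomial $g$ of degree at most $(1+\delta)\ell$ such that*
$$|f(y)-g(y)|\le\ell^{-\delta\ell/8}\,[g]_R\,\max(1,|y|/R)^{3\ell}\quad\text{for all }y\in\mathbb R^q.\tag{2.1}$$
2. *For each polynomial $g$ of degree at most $(1-\delta)\ell$, there is an $f\in\mathcal F_m$ satisfying (2.1).*

It is classical that a fixed number of exponentials tends to a polynomial space as the frequencies shrink to zero (de Boor and Ron, 1990). In Lemma 1 the frequencies do not shrink, and their number grows.

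The lemma explains (1.1). A squared polynomial of degree $\ell$, multiplied by $\gamma$, can place its mass as far out as radius about $2\sqrt\ell$. The sample reaches radius about $\sqrt{2\log n}$. The radii agree when $\ell=(\log n)/2$, which is $m=m_n^*$.

### 2.3 Properties Below the Threshold

Let $X_0=X-\mathrm EX$, and let $\beta\in\mathbb R^{p\times d}$ be a basis of the central subspace. We use two conditions.

**(C1)** $X$ has finite moments of all orders and nonsingular covariance $\Sigma$. The linearity condition holds: $\mathrm E(X_0\mid\beta^TX)$ is linear in $\beta^TX_0$. The coverage condition holds: the real and imaginary parts of $\Sigma^{-1}\mathrm E(e^{i\omega^TY}X_0)$, $\omega\in\mathbb R^q$, span the central subspace.

**(C2)** There is a positive function $b$ such that $b(Y)$ has finite moments of all orders and, almost surely,
$$|a|^2\le b(Y)\,\mathrm E\big[\{X_0^T(a+D\beta^TX_0)\}^2\mid Y\big]\quad\text{for all }a\in\mathbb R^p,\ D\in\mathbb R^{p\times d}.$$

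Condition (C2) is a quantitative guarantee that the limiting covariance matrix is nonsingular.

**Theorem 1.** *Assume (C1) and (C2), and fix $\varepsilon\in(0,1)$. If $m\to\infty$ and $m\le(1-\varepsilon)m_n^*$, then*
$$\sup_x\big|\mathrm P(T_d\le x)-\mathrm P(\chi^2_{r(2m-d)}\le x)\big|\to0.$$

The proof also applies when $F$ consists of the indicators of $k$ out of $k+1$ nonrandom equiprobable slices. It then allows any $d<k=n^{o(1)}$, provided the covariance of the slice means has $d$ eigenvalues bounded away from zero. Such slicing can use more moments than any power of $\log n$.

## 3. Failure Above the Threshold

### 3.1 Independent Skewed Predictors

**Model 1.** *Let $X=(V^T,U^T)^T$ with $V\in\mathbb R^d$ and $U\in\mathbb R^r$, and let $0<\theta<1/2$. The pair $(V,Y)$ has a joint density, $V$ has finite moments of all orders, and $\operatorname{Cov}\{\mathrm E(V\mid Y)\}$ is nonsingular. When $d=0$, $V$ is absent. The vector $U$ is independent of $(V,Y)$, and*
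$$\mathrm EU=0,\qquad\operatorname{Cov}U=I_r,\qquad|U|^2\le 2r/\theta,\qquad\mathrm P\big(\sqrt\theta/2\le U_1\le2\sqrt\theta\big)\ge1-2\theta.$$

For example, $U$ may have independent coordinates $(\theta-B_j)/\sqrt{\theta(1-\theta)}$ with $B_j\sim\text{Bernoulli}(\theta)$. A slightly smoothed and restandardized version of this law also qualifies and has a density.

Model 1 contains models covered by Theorem 1. Let $U$ have a density and let $V=\mu(Y)+Z$. Here $Z\sim N(0,I_d)$ is independent of $Y$, and $\mu$ is a polynomial map with $\mathrm E\mu(Y)=0$ and $\operatorname{Cov}\mu(Y)$ nonsingular. A linear $\mu$ gives a normal linear regression.

In this case the law of $Y$ given $X$ is a minimal exponential family with natural parameter $V$. Hence $V$ is a function of every sufficient reduction. Since $X$ has a density, the first $d$ coordinates span the central subspace, and (C1) follows.

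The conditional expectation in (C2) equals
$$\mathrm E\big[\{V^T(a_1+D_1V)\}^2\mid Y\big]+\mathrm E\big\{|a_2+D_2V|^2\mid Y\big\}.$$
The value and gradient at zero of a quadratic polynomial are bounded by a constant times $(1+|\mu|)^2$ times its $L^2\{N(\mu,I)\}$ norm. Thus (C2) holds with $b$ a multiple of $(1+|\mu|)^4$.

**Theorem 2.** *For each $\varepsilon>0$ there is a $\theta_0=\theta_0(\varepsilon,p,q)>0$ with the following property. Fix any distribution in Model 1 with $\theta\le\theta_0$, and let $(1+\varepsilon)m_n^*\le m\le n^{1/4}$. Then $\hat\Gamma$ is invertible with probability tending to one, and*
$$\mathrm P\left(T_d\ge2rm+\frac{m}{\sqrt{\theta\log n}}\right)\ge1-\frac{\theta\log n}{m}-o(1).$$

By Chebyshev's inequality, the level $\alpha$ critical value is at most $2rm+2\sqrt{rm/\alpha}$. Also, $m\ge(\log n)/4$ for large $n$, and $m/\log n\to\infty$ when $q\ge2$. This gives the following corollary.

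**Corollary 1.** *In the setting of Theorem 2, consider the test of the true dimension at a fixed nominal level $\alpha\in(0,1)$.*

1. *If $q\ge2$, or if $q=1$ and $m/\log n\to\infty$, the rejection probability tends to one.*
2. *If $q=1$ and $\theta<\alpha/(16r)$, the lower limit of the rejection probability is at least $1-4\theta$.*

In case 1, the sequential procedure selects the true dimension with probability tending to zero. The corollary also holds for the marginal predictor test that $U$ is irrelevant, since that statistic is at least $T_d$ and is compared with $\chi^2_{2rm}$.

When $p=1$, $d=0$ and $X$ is binary, $T_0$ is the two-sample statistic of Epps and Singleton (1986), evaluated at random frequencies. In case 1 it declares two sufficiently unbalanced samples from the same normal law to be different, with probability tending to one.

### 3.2 The Source of the Bias

The statistic is large if some function in $\mathcal F_m$ selects many observations whose values of $U_1$ share a sign. Near the edge of the sample there is a shell in which the rare atypical values of $U_1$ are few enough to be removed by interpolation. The next lemma supplies a polynomial that removes them and remains large on the rest of the shell.

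For a radius $L$, define the depth of a point as $t=t(y)=(L^2-|y|^2)/2$.

**Lemma 2.** *For $\delta\in(0,1/7)$ there is a $c=c(\delta,q)>0$ with the following property. Fix $\tau\ge2$, put $A=\{\tau\le t\le\tau+3\}$, and let $L,\ell\to\infty$ with $L^2\le4(1-7\delta)\ell$. Eventually, for every set $\mathcal Z\subset\mathbb R^q$ of at most $c\,\ell^q/(L\sqrt\tau)$ points, there is a polynomial $h$ of degree at most $(1-\delta)\ell$ that vanishes on $\mathcal Z$ and satisfies*
$$0\le h\le\tfrac12\ \text{ on }\mathbb B_L,\qquad\mathrm E\{h(Y)\mid Y\in A\}\ge c,\qquad h^2e^t\le\ell^{-4q-1}\ \text{ on }\mathbb B_L\setminus A.$$

We take $\tau=\log(1/\theta)$ and $N=k/\sqrt{\log n}$. The polynomial $h$ adds at least a constant times $N/(\theta\tau)$ to the statistic. A second function recovers the usual contribution $rk$, up to a loss of order $N\sqrt\tau$. For small $\theta$ the gain exceeds the loss.

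## 4. Discussion

For a normal response, (1.1) is the limit of validity of the plug-in FT-IRE dimension test over the models satisfying (C1) and (C2). The limit does not depend on $p$, $d$ or the fixed frequency scale $s$. It is consistent with the fixed-$m$ theory of Weng and Yin (2022).

The threshold is a worst-case statement. The skewness that we require increases as $\varepsilon$ decreases, and we do not claim failure for every skewed predictor. The results are asymptotic and do not give a numerical rule for small samples. They concern the exact inverse of $\hat\Gamma$; thresholded, numerically truncated and Kronecker-structured weights are not covered. Nor do we treat a data-dependent frequency scale or the accuracy of the estimated subspace.

## Supplementary Material

We write "with high probability" for probability tending to one, and $|\cdot|$ for Euclidean and Frobenius norms. Positive constants $c,C$ may change from line to line.

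### S1. Proof of Lemma 1

Put $\Omega=\log\ell$. Let $\mathsf M$ denote a nonrandom factor $\exp\{o(\ell\log\ell)\}$, which may also change. For a polynomial $Q$ of degree at most $2\ell$, its largest coefficient, $[Q]_1$, and its $L^2(\mathbb B_1)$ norm agree within factors $e^{C\ell}$. They therefore agree with $[Q]_\Omega$ within factors $\mathsf M$. The even polynomials of degree at most $D$ have dimension $\{1+o(1)\}m(D/\ell)^q$ as $D\to\infty$, and so do the odd ones.

With high probability, all $m$ frequencies lie in $\mathbb B_\Omega$, and the numbers $0,|\omega_1|^2,\dots,|\omega_m|^2$ differ pairwise by at least $m^{-5}$.

The inequality of Brudnyi and Ganzburg (1973) states that
$$[Q]_\Omega\le\{4q\operatorname{vol}(\mathbb B_\Omega)/\operatorname{vol}(E)\}^D\sup_E|Q|$$
when $\deg Q\le D$ and $E\subset\mathbb B_\Omega$ has positive volume. The frequency density is bounded, and $\mathrm P(|\omega|>\Omega)=o(m^{-2})$. Hence, for a fixed $Q\ne0$ and large $m$,
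$$\mathrm P\{|Q(\omega)|\le(c\eta/\Omega^q)^D[Q]_\Omega\}\le\eta,\qquad m^{-2}\le\eta\le1.\tag{S.1}$$
Let $\Lambda=\{0,\pm\omega_1,\dots,\pm\omega_m\}$, and take $\eta=1/\log\ell$ unless stated otherwise.

**Step 1: interpolation.** We show that, with high probability, each point of $\Lambda$ has a Lagrange polynomial of degree at most $D_0=\{1+o(1)\}\ell$ and norm at most $\mathsf M$.

Let $D_1\sim\ell$ be the least degree at which the even polynomials have dimension at least $m$. Call $j$ *good* if some even $Q$ of degree at most $D_1$, with $[Q]_\Omega\le\{\Omega^q/(c\eta)\}^{D_1}$, equals one at $\omega_j$ and zero at the other frequencies. This norm bound is of the form $\mathsf M$.

Apply (S.1) to a nonzero even polynomial vanishing at the other frequencies. It shows that $j$ is bad with probability at most $\eta$. By Markov's inequality, with high probability at most $\sqrt\eta\,m$ indices are bad.

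Fix $i$. Let $I_i$ be the set of indices that are bad after $\omega_i$ is deleted, and let $Q_{ij}$ be the polynomials for the remaining indices $j\ne i$. The set $I_i$ is independent of $\omega_i$ and is contained in the original bad set.

When $|I_i|\le\sqrt\eta\,m$, choose, without using $\omega_i$, an even polynomial $R_i$ of degree $o(\ell)$ with $[R_i]_\Omega=1$ that vanishes at $\omega_j$ for $j\in I_i$. Because its degree is $o(\ell)$, (S.1) at level $m^{-2}$ gives $|R_i(\omega_i)|\ge1/\mathsf M$ for all $i$, with high probability. The even polynomial
$$Q_i(w)=\frac1{R_i(\omega_i)}\Big\{R_i(w)-\sum_{j\notin I_i\cup\{i\}}R_i(\omega_j)\,Q_{ij}(w)\,\frac{|w|^2-|\omega_i|^2}{|\omega_j|^2-|\omega_i|^2}\Big\}$$
equals one at $\omega_i$, vanishes at the other frequencies, and has norm at most $\mathsf M$.

With $u=\pm\omega_i^Tw/|\omega_i|^2$, the product $Q_i(w)\,u(1+u)/2$ is a Lagrange polynomial for $\pm\omega_i$ on $\Lambda$. One minus the sum of these products serves for the point $0$.

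**Step 2: norming.** Let $D=\lfloor(1-\delta/2)\ell\rfloor$. We show that, with high probability,
$$[Q]_\Omega\le\mathsf M\max_\Lambda|Q|\qquad\text{whenever }\deg Q\le D.\tag{S.2}$$

It suffices to treat real even and real odd polynomials separately. Each space has dimension at most $(1-c)m$. In either space, the polytope $\{Q:\max_j|Q(\omega_j)|\le1\}$ is almost surely bounded, so the norm is maximized at a vertex.

A vertex solves $Q(\omega_j)=\pm1$ on a set of at most $(1-c)m$ indices, and there are at most $3^m$ choices of indices and signs. For each choice, $Q$ is independent of the other frequencies. If $[Q]_\Omega>\{\Omega^q/(c\eta)\}^D$, then by (S.1) it satisfies the other constraints with probability at most $\eta^{cm}$. Since $3^m\eta^{cm}\to0$, (S.2) follows. This is the counting argument familiar from sample compression.

**Step 3: Taylor expansion.** Let $f(y)=\sum_{w\in\Lambda}c_we^{iw^Ty}$. Its Taylor coefficient at the multi-index $\alpha$ is $g_\alpha=i^{|\alpha|}\sum c_ww^\alpha/\alpha!$. For $\ell/2\le D\le2\ell$, its Taylor polynomial $g$ of degree $D$ satisfies
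$$|f(y)-g(y)|\le\sum|c_w|\,\frac{(\Omega|y|)^{D+1}}{(D+1)!}\le\mathsf M\sum|c_w|\,(R/\ell)^{D+1}(|y|/R)^{D+1}.\tag{S.3}$$
Any polynomial $g$ of degree at most $2\ell$ satisfies $\alpha!\,|g_\alpha|\le\mathsf M(\ell/R)^{|\alpha|}[g]_R$.

For part 1, take $D=\lfloor(1+\delta)\ell\rfloor$. By Step 1,
$$\sum|c_w|\le\mathsf M\max_{|\alpha|\le D_0}\alpha!\,|g_\alpha|\le\mathsf M(\ell/R)^{D_0}[g]_R.$$
Since $R/\ell\le\ell^{-1/3}$, (S.3) gives (2.1).

For part 2, take $D$ as in Step 2. On the polynomials of degree at most $D$, consider the functional $w^\alpha\mapsto i^{-|\alpha|}\alpha!\,g_\alpha$. By (S.2) and the Hahn–Banach theorem, it has the form $Q\mapsto\sum c_wQ(w)$ with
$$\sum|c_w|\le\mathsf M(\ell/R)^{(1-\delta)\ell}[g]_R.$$
The corresponding $f$ has Taylor polynomial $g$. By (S.3), its real part satisfies (2.1). ∎

In proving the two theorems, we may pass to subsequences along which the conclusions of Lemma 1 hold eventually, almost surely. We then condition on a frequency sequence for which they hold, the points of $\Lambda$ are distinct, and the frequencies are dense in $\mathbb R^q$. The unconditional statements follow by bounded convergence.

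### S2. Proof of Theorem 1

Assume $\mathrm EX=0$ and $\Sigma=I$. Replace $F$ by a vector $\phi$ with $\mathrm E\phi=0$ and $\mathrm E\phi\phi^T=I_k$. Put
$$\xi=\mathrm E(X\phi^T),\qquad\psi=\operatorname{vec}\{X(\phi-\xi^TX)^T\},\qquad\Gamma=\mathrm E\psi\psi^T.$$
Then $\mathrm E\psi=0$ and $|\psi|\le|X|(|\phi|+|X|)$. By (C1), the columns of $\xi$ lie in $\operatorname{Span}(\beta)$, and $\xi$ has rank $d$ for large $m$. The matrix $\xi\xi^T$ increases with $m$, so the $d$ nonzero singular values are bounded away from zero. Note that $k=n^{o(1)}$.

**Step 1: moments.** Choose $\delta,\eta\in(0,1/2)$ such that $D=(1+\delta)\ell\le(1-2\eta)(\log n)/2$. For $f\in\mathcal F_m$, take $g$ from Lemma 1 with $R=\sqrt\ell$. Let $\|\cdot\|_a$ denote the $L^a$ norm of a random variable. Since $[g]_R\le e^{C\ell}\|g\|_2$ and $\mathrm E(|Y|/R)^{9\ell}\le e^{C\ell}$, we have $\|f-g\|_3=o(\|g\|_2)$, uniformly in $f$.

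Gaussian hypercontractivity (Nelson, 1973) gives $\|g\|_{2+a}\le(1+a)^{D/2}\|g\|_2$ for $a>0$. Hence, for fixed $a\in(0,1]$,
$$\|\,|\phi|\,\|_{2+a}\le n^{(1-2\eta)a/4+o(1)}.\tag{S.4}$$
The Fourier form of the features is not used after this point. For equiprobable slices, (S.4) holds because $|\phi|^2\le k+1$.

By Hölder's inequality, $\mathrm E(W^2|\phi|^2)\le n^{o(1)}$ for every fixed $W$ with all moments finite. Likewise,
$$\mathrm E|\psi|^2\le n^{o(1)},\qquad\|\,|\psi|\,\|_{2+\eta}^2\le Cn^{(1-\eta)\eta/2}.\tag{S.5}$$
For $\Theta\in\mathbb R^{p\times k}$ with $|\Theta|=1$, (C2) and the Cauchy–Schwarz inequality give
$$\operatorname{vec}(\Theta)^T\Gamma\operatorname{vec}(\Theta)\ge\mathrm E\frac{|\Theta\phi|^2}{b(Y)}\ge\frac1{\mathrm E\{b(Y)|\Theta\phi|^2\}}\ge n^{-o(1)}.$$
Thus all eigenvalues of $\Gamma$ lie between $n^{-o(1)}$ and $n^{o(1)}$.

**Step 2: linearization.** Second moment bounds show that $\bar x$, $\bar\phi$, $\hat\Sigma-I$ and $\hat\xi-\xi$ are $O_p(n^{-1/2+o(1)})$. Consequently,
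$$\operatorname{vec}(\hat\xi-\xi)=\frac1n\sum\psi_i+O_p(n^{-1+o(1)}),\qquad\hat\Gamma=\frac1n\sum\psi_i\psi_i^T+O_p(n^{-1/2+o(1)}).$$
For independent centered variables and $1\le a\le2$, we have $\mathrm E|\sum Z_i|^a\le2\sum\mathrm E|Z_i|^a$ (von Bahr and Esseen, 1965). Apply this entrywise with $a=1+\eta/2$. Since $(1-\eta)\eta/2<\eta/(2+\eta)$, (S.5) gives $|\hat\Gamma-\Gamma|=O_p(n^{-c})$.

In singular vector coordinates, $\xi$ has one nonzero $d\times d$ block $\xi_{11}$. A nearby matrix $\xi+\Delta$ has rank at most $d$ exactly when
$$\Delta_{22}=\Delta_{21}(\xi_{11}+\Delta_{11})^{-1}\Delta_{12}.$$
This differs from the linear constraint $\Delta_{22}=0$ by $O(|\Delta|^2)$, uniformly in $k$. Under either constraint the minimizer has $|\Delta|=O_p(n^{-1/2+o(1)})$, by comparison with $\Delta=0$. Therefore
$$\sqrt{T_d}=\Big|n^{-1/2}\sum\zeta_i\Big|+o_p(1),\qquad\zeta_i=\Pi\,\Gamma^{-1/2}\psi_i,$$
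where $\Pi$ is a nonrandom orthogonal projection of rank $r(k-d)$.

**Step 3: normal approximation.** The $\zeta_i$ have mean zero and covariance $\Pi$. By (S.5), $n^{-\eta/2}\mathrm E|\zeta_i|^{2+\eta}\to0$. The same holds for $N(0,\Pi)$ vectors.

Let $H$ be a fixed smooth step function. The first three derivatives of $x\mapsto H(\sqrt{1+|x|^2}-u)$ are bounded in operator norm, uniformly in $u$ and the dimension. By Lindeberg's replacement argument, the expectations of this function at $n^{-1/2}\sum\zeta_i$ and at an $N(0,\Pi)$ vector differ by $o(1)$, uniformly in $u$. The densities of the chi distributions are uniformly bounded, so letting the width of the step tend to zero completes the proof. ∎

### S3. Proof of Lemma 2 and Two Auxiliary Lemmas

Lift $y\in\mathbb B_L$ to the points $(y/L,\pm z)$ of the unit sphere $\mathbb S^q$, where $z=\sqrt{2t}/L$. The uniform probability on the sphere projects to a measure $\sigma$ on $\mathbb B_L$, with
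$$\sigma(dy)=c_qL^{-q}z^{-1}dy,\qquad\sigma(t\le u)\le C\sqrt u/L.\tag{S.6}$$
Polynomials in $y$ correspond to the spherical polynomials that are even in the last coordinate.

The spherical polynomials of degree at most $D$ have dimension $M_D\asymp D^q$. By rotation invariance, the squares of an orthonormal basis sum to $M_D$ at every point. Hence
$$\sup Q^2\le M_D\int Q^2,\qquad\text{and so}\qquad\sup|Q|\le M_D\int|Q|.\tag{S.7}$$

**Proof of Lemma 2.** Let $A_0=\{\tau+1\le t\le\tau+2\}$ and $\kappa=\sigma(A_0)$. Both $\kappa$ and $\sigma(A)$ are of order $1/(L\sqrt\tau)$, with constants depending only on $q$.

We first use a trace argument in the manner of Landau (1967). Let $M=M_{\lfloor\delta\ell\rfloor}$. On the spherical polynomials of degree at most $\delta\ell$, the integral of $Q^2$ over the lift of $A_0$ is a quadratic form. Its eigenvalues lie in $[0,1]$ and sum to $M\kappa$, so at least $M\kappa/2$ of them are at least $\kappa/2$.

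The eigenfunctions can be chosen even or odd in the last coordinate. Keep the more frequent parity, and multiply by the last coordinate if it is odd. Since $z\ge1/L$ on $A_0$, this gives a space $\mathcal E$ of polynomials in $y$, of degree at most $\delta\ell+1$, such that
$$\dim\mathcal E\ge M\kappa/4,\qquad[Q]_L^2\le\ell^{q+2}\int_{A_0}Q^2\,d\sigma\quad(Q\in\mathcal E).\tag{S.8}$$

Next we construct a radial cutoff. Every continuous function on $\mathbb R$ that vanishes outside $(-1,1)$ is a uniform limit of functions $e^{-Dx^2}p_D(x)$, where $\deg p_D\le D$ and $D\to\infty$ (Lubinsky and Saff, 1988; see also Totik, 1994). Apply this to an even function equal to $3/2$ on $|x|\le(1+\delta)^{-1/2}$, and take even parts. With $D=\lceil(1+\delta)L^2/8\rceil$ and $x=|y|/\sqrt{8D}$, the polynomial $P_1(y)=e^{-L^2/8}p_D(x)$ eventually satisfies
$$e^{-t/4}\le P_1\le2e^{-t/4}\quad\text{on }\mathbb B_L.$$

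Take a fixed smooth function of $t$ that equals $2e^{(\tau+2)/4}$ on $[\tau+1,\tau+2]$ and vanishes outside $[\tau,\tau+3]$. As a function of $z\in[-1,1]$ it is even, and its $j$th derivative is $O(L^j)$. By Jackson's theorem, an even polynomial $P_2$ in $z$ of degree at most $\delta\ell$ approximates it within $O\{(L/\ell)^j\}=O(\ell^{-j/2})$, for every fixed $j$. Thus $P=P_1P_2$ is a polynomial in $y$ with
$$P\ge1\ \text{ on }A_0,\qquad P^4e^t=O(\ell^{-j})\ \text{ on }\mathbb B_L\setminus A\ \text{ for every }j.\tag{S.9}$$

For small $c$, the space $\{PQ:Q\in\mathcal E,\ Q=0\text{ on }\mathcal Z\}$ has dimension at least $M\kappa/8$. Let $g$ be the sum of squares of an $L^2(\sigma)$-orthonormal basis. Then $g$ vanishes on $\mathcal Z$, and
$$\deg g\le(1+\delta)L^2/4+4\delta\ell+4\le(1-\delta)\ell.$$
By (S.7), $0\le g\le C_1\ell^q$ on $\mathbb B_L$.

By (S.8) and (S.9), each basis element $PQ$ has $[Q]_L^2\le\ell^{q+2}$. Hence $g^2e^t=O(\ell^{-j})$ on $\mathbb B_L\setminus A$ for every $j$, and
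$$\int_Ag\,d\sigma\ge M\kappa/8-o(1)\ge c\,\ell^q\sigma(A).$$
On $A$, the density of $\sigma$ varies by a factor of at most $2$, and $\gamma$ by a factor of at most $e^3$. So $h=g/(2C_1\ell^q)$ has the required properties. ∎

**Lemma 3.** *Suppose that the conclusions of Lemma 1 hold, $\ell$ is large, and $1\le L^2\le4\ell$. For every $f\in\mathcal F_m$, as measures on $\mathbb B_L$,*
$$f(y)^2\gamma(y)\,dy\le Ck\Big(\int_{\mathbb B_L}f^2\gamma\Big)\sigma(dy).$$

**Proof.** Let $g$ be a polynomial of degree at most $2\ell$. For $0\le t\le L^2/2$, Markov's inequality for a Poisson variable gives
$$e^t/2\le\sum_{j\le L^2}t^j/j!\le e^t.$$
The product of this sum, $g^2$, and the last coordinate is a spherical polynomial of degree $O(\ell)$. The second inequality in (S.7) yields
$$g^2e^tz\le C\ell^qL^{-q}\int_{\mathbb B_L}g^2e^t\,dy,$$
which is the claim for $g$.

Now let $g$ approximate $f$ as in Lemma 1, with $R=L$. Since $[g]_L^2\le e^{C\ell}\int_{\mathbb B_L}g^2\gamma$, we have $[f-g]_L^2=o(\int_{\mathbb B_L}g^2\gamma)$. The claim passes to $f$ because $\gamma\,dy\le Ck\,\sigma(dy)$. ∎

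**Lemma 4.** *Let $(a_i,b_i)$, $i\le n$, be i.i.d. pairs of vectors with $\mathrm Ea_i=0$, $|a_i|\le1$ and $|b_i|\le M$, where $M\ge1$. Suppose that $n\mathrm Ea_1a_1^T\preceq I$ and $n\mathrm Eb_1b_1^T\preceq I$. Put $S=\sum a_i$, $Q=\sum(S^Tb_i)^2$ and $v_b=n\mathrm E|b_1|^2$. Then, with an absolute constant $C$,*
$$\mathrm EQ\le v_b+n\mathrm E(a_1^Tb_1)^2,\qquad\operatorname{Var}Q\le CM^2v_b.$$

**Proof.** Put $S_j=S-a_j$, $H_j=\sum_{i\ne j}b_ib_i^T$ and $H=n\mathrm Eb_1b_1^T$. The vector $S_j$ is centered, has covariance at most $I$, and is independent of $(a_j,b_j)$. This gives the bound on the mean.

Deleting pair $j$ changes $Q$ by
$$(S^Tb_j)^2+2a_j^TH_jS_j+a_j^TH_ja_j.$$
By the Efron–Stein inequality, it suffices to bound the second moment of each term, summed over $j$.

For a unit vector $u$, $\mathrm E(u^TS_j)^4\le4$. So the first term contributes at most $Cn\mathrm E|b_1|^4\le CM^2v_b$. The third contributes at most
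$$\mathrm E|H_1|^2\le n\mathrm E|b_1|^4+\operatorname{tr}H^2\le2M^2v_b.$$
The second contributes at most $4\mathrm E|H_1S_1|^2$. With all indices at least $2$,
$$H_1S_1=\sum_ib_i(b_i^Ta_i)+\sum_{i\ne j}(b_ib_i^T-H/n)a_j+\frac{n-2}nHS_1.$$
The first sum has squared mean at most $v_b$, by the Cauchy–Schwarz inequality, and total variance at most $M^2v_b$. The second sum is degenerate in both indices, so its second moment is at most $2n\mathrm E|b_1|^4$. The last term has second moment at most $\operatorname{tr}H^2\le v_b$. ∎

### S4. Proof of Theorem 2

Assume $\mathrm EV=0$, and write $x_i=(v_i^T,u_i^T)^T$. Put $\tau=\log(1/\theta)$ and $N=k/\sqrt{\log n}$. Then $N\to\infty$ and $\sqrt k\le CN$.

In Steps 1–4, $c$ and $C$ depend only on $(\varepsilon,p,q)$, and $\theta$ is small in terms of these. The symbols $O$, $o$, $O_p$ and $o_p$ may depend on the fixed model. We first construct $f\in\mathcal F_m^r$ for which
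$$J(f)=\sum_{i=1}^n\big[2f(y_i)^Tu_i-\{f(y_i)^Tu_i\}^2\big]$$
is large, and then compare $J(f)$ with $T_d$.

**Step 1: the edge of the sample.** Let $L$ be the largest solution of $n(2\pi)^{-q/2}e^{-L^2/2}L^{q-2}=N/\tau$. Then
$$\log n\le L^2\le\{2+o(1)\}\log n,\qquad n\gamma(y)=(N/\tau)L^{2-q}e^{t(y)}.\tag{S.10}$$
Since $\ell\ge(1+\varepsilon)^{1/q}(\log n)/2$, we can fix $\delta=\delta(\varepsilon,q)$ so that $L^2\le4(1-7\delta)\ell$ for large $n$.

Write $t_i=t(y_i)$. Call observation $i$ *outer* if $t_i<1$, and *typical* if $\sqrt\theta/2\le u_{i1}\le2\sqrt\theta$. By (S.10), polar coordinates and binomial concentration, the following hold with high probability:

- At most $CN/\tau$ observations are outer, and all observations lie in $\mathbb B_{2L}$.
- The shell $A$ contains at most $C\theta e^\tau N/\tau=CN/\tau$ atypical observations.
- The shell $A$ contains at least $cN/(\theta\tau)$ typical observations.

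**Step 2: a function that contributes almost $rk$.** Condition on the indices and responses of the outer observations. The remaining $n'$ observations are i.i.d. from the law given $t\ge1$. On $\mathbb B_L$, let
$$\nu(dy)=n'\gamma(y)\,dy/\mathrm P\{t(Y)\ge1\}=\{1+o(1)\}\,n\gamma(y)\,dy.$$
Let $\mathcal F'$ consist of those $f\in\mathcal F_m$ that vanish at the outer responses and satisfy $\mathrm E\{f(Y)(1,V^T)\mathbf 1_{t\ge1}\}=0$. Its dimension is at least $k-CN$.

Let the vector $\varphi$ be an $L^2(\nu)$-orthonormal basis of $\mathcal F'$. Put $K=|\varphi|^2$ and $w=\min(1,e^{3\tau-t})$. Lemma 3 gives $K\,d\nu\le Ck\,d\sigma$. With (S.6) and (S.10), this yields
$$K\le C\tau e^{-t}\ \text{ on }\{t\ge1\},\qquad\int wK\,d\nu\le CN\sqrt\tau.\tag{S.11}$$

For the $n'$ remaining observations, define
$$a_i=\{\varphi(y_i)\otimes u_i\}\mathbf 1_{t_i\ge3\tau},\qquad b_i=\{\varphi(y_i)\otimes u_i\}\mathbf 1_{t_i<3\tau},\qquad S=\sum a_i.$$
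Both vectors are centered, and $n'\mathrm E(a_1a_1^T+b_1b_1^T)\preceq I$. By (S.11),
$$|a_i|^2\le C\tau\theta^2w(y_i)\le w(y_i)\le1,\qquad|b_i|^2\le C\tau/\theta.$$
Writing $v_a=n'\mathrm E|a_1|^2$ and $v_b=n'\mathrm E|b_1|^2$, we also obtain
$$rk-CN\sqrt\tau\le v_a\le r(k+1),\qquad v_b+n'\mathrm E|a_1|^4\le CN\sqrt\tau.$$

Define $f_0\in(\mathcal F')^r$ by $f_0(y)^Tu=S^T\{\varphi(y)\otimes u\}$, and put $\lambda_i=f_0(y_i)^Tu_i$. Consider
$$\begin{aligned}J_0&=2\sum_i\lambda_i-\sum_{t_i\ge3\tau}\lambda_i^2-2\sum_{t_i<3\tau}\lambda_i^2\\&=2|S|^2+2S^T\sum b_i-\sum(S^Ta_i)^2-2\sum(S^Tb_i)^2.\end{aligned}$$
Here $|S|^2$ has mean $v_a$ and variance at most $3v_a$. Since $a_i^Tb_i=0$, the variable $S^T\sum b_i$ has mean zero and variance at most $2v_b$. Applying Lemma 4 to $(a_i,a_i)$ and to $(a_i,b_i)$ gives
$$\mathrm EJ_0\ge rk-CN\sqrt\tau,\qquad\operatorname{Var}J_0\le Ck+O(N).$$
By Chebyshev's inequality, for small $\theta$,
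$$\mathrm P\big(J_0<rk-2\theta^{-3/4}N\big)\le C\theta^{3/2}k/N^2+o(1)\le\frac{\theta\log n}m+o(1).\tag{S.12}$$

We need two more bounds on $f_0$. Averaging first over the $u_j$, and using $K\le1$ on $\{t\ge3\tau\}$, gives $\mathrm E\sum|f_0(y_i)|^2\le2r(k+1)$.

Also, $\sum\varphi(y_i)(1,x_i^T)$ is centered, by the definition of $\mathcal F'$. Its second moment is $n'\mathrm E\{K(Y)(1+|X|^2)\mid t\ge1\}$. This is at most $kn^{o(1)}$, as one sees by truncating $|X|$ at an arbitrarily small power of $n$ and using $K\le C\tau$ on the remainder. Since $|S|=O_p(\sqrt k)$,
$$\sum|f_0(y_i)|^2=O_p(k),\qquad\Big|\sum f_0(y_i)(1,x_i^T)\Big|=O_p(kn^{o(1)}).\tag{S.13}$$

**Step 3: a function concentrated on the shell.** Let $\mathcal Z$ consist of the outer responses and the atypical responses in $A$. Its size is at most $CN/\tau$, whereas Lemma 2 permits $cN/\sqrt\tau$ points. For small $\theta$, the lemma therefore supplies a polynomial $h$ that vanishes on $\mathcal Z$.

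Divide the indices into four classes: outer, atypical in $A$, typical in $A$, and the rest. Condition on this division and on $\mathcal Z$. Because $U$ is independent of $Y$, the responses in the last two classes are independent, with the normal law restricted to $A$ and to $\{t\ge1\}\setminus A$, respectively.

By Lemma 2 and Chebyshev's inequality, the sum of $h(y_i)$ over the typical observations in $A$ is at least $cN/(\theta\tau)$ with high probability. By (S.10), the sum of $h(y_i)^2$ over the last class has expectation $O(NL^2\ell^{-4q-1})=O(k^{-2})$.

Part 2 of Lemma 1, with $R=L$, gives $\tilde h\in\mathcal F_m$ such that $|\tilde h-h|\le\ell^{-\delta\ell/8}8^\ell\le n^{-2}$ on $\mathbb B_{2L}$. Let $f_1\in\mathcal F_m^r$ have first coordinate $\tilde h/(2\sqrt\theta)$ and all other coordinates zero. Put $\mu_i=f_1(y_i)^Tu_i$.

Up to errors $O(n^{-2})$, we have $\mu_i=0$ on $\mathcal Z$, and $h(y_i)/4\le\mu_i\le1/2$ for typical observations in $A$. For $y_i\notin A$, the $u_i$ remain independent and centered given all responses and the predictors of the observations in $A$. Therefore
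$$\sum_{y_i\notin A}|f_1(y_i)|^2=O_p(k^{-2}),\qquad\sum_{y_i\notin A}\mu_i^2=O_p(k^{-2}),\qquad\sum_{y_i\notin A}\mu_i=o_p(1).\tag{S.14}$$
Since $2x-2x^2\ge x$ on $[0,1/2]$, with high probability
$$\sum_i(2\mu_i-2\mu_i^2)\ge cN/(\theta\tau).\tag{S.15}$$

**Step 4: combining the functions.** Let $f=f_0+f_1$. For $t_i<3\tau$, use $(\lambda_i+\mu_i)^2\le2\lambda_i^2+2\mu_i^2$. The region $t\ge3\tau$ is disjoint from $A$. By (S.13), (S.14) and the Cauchy–Schwarz inequality, the cross terms in that region sum to $o_p(1)$. Thus
$$J(f)\ge J_0+\sum_i(2\mu_i-2\mu_i^2)-o_p(1).$$
For small $\theta$, the constant in (S.15) satisfies $c/(\theta\tau)\ge5\theta^{-3/4}$. By (S.12) and (S.15), with probability at least $1-\theta(\log n)/m-o(1)$,
$$J(f)\ge rk+2\theta^{-3/4}N.\tag{S.16}$$

The shell contains $O_p(N)$ observations, and $\max|x_i|=O_p(n^{o(1)})$. So (S.13) and (S.14) also give
$$\sum|f(y_i)|^2=O_p(k),\qquad R_n:=\Big|\sum f(y_i)(1,x_i^T)\Big|=O_p\big(kn^{o(1)}+\sqrt n/k\big).\tag{S.17}$$

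**Step 5: invertibility of $\hat\Gamma$.** From here on, constants may depend on the model and the conditioned frequencies. Let $\mathcal G\subset L^2$ be spanned by the products of elements of $\mathcal F_m$ with polynomials in $x$ of degree at most two. Its dimension is $O(k)$.

Each element has the form $\sum_jQ_j(u)g_j(v,y)$. Here the $Q_j$ form a basis of the quadratic polynomials as a subspace of $L^2(\mathrm P_U)$, and the $g_j$ are real analytic. An analytic function that is not identically zero is almost surely nonzero at $(V,Y)$. By the Paley–Zygmund inequality, each nonzero combination of the $Q_j$ is nonzero at $U$ with probability at least a fixed $c>0$.

Consequently, each new observation has probability at least $c$ of reducing the subspace of $\mathcal G$ that vanishes on the sample, until that subspace is zero. As $k=o(n)$, it is zero with high probability.

A null vector of $\hat\Gamma$ would give a function $\{\Theta F(y)-a-Dx\}^T(x-\bar x)$, with $\Theta\ne0$, that vanishes on the sample. This is a nonzero element of $\mathcal G$, because $\Theta F$ is nonconstant and $\operatorname{Cov}X$ is nonsingular. Hence $\hat\Gamma$ is invertible with high probability.

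**Step 6: comparison with $T_d$.** Let $\operatorname{rank}M\le d$, and choose $H\in\mathbb R^{p\times r}$ of rank $r$ with $H^TM=0$. Apply the inequality $z^T\hat\Gamma^{-1}z\ge2a^Tz-a^T\hat\Gamma a$ with $z=\operatorname{vec}(\hat\xi-M)$ and $a=\operatorname{vec}(H\Theta)$, where $\Theta\in\mathbb R^{r\times k}$. Writing $G=\hat\Sigma^{-1}H$, we get
$$T_d\ge\inf_{\operatorname{rank}G=r}W(G),\qquad W(G)=\sup_{g\in\mathcal F_m^r}\sum_i\big[2g(y_i)^TG^T\tilde x_i-\{e_i(g)^TG^T\tilde x_i\}^2\big].$$
Here $e_i(g)$ is the residual of $g(y_i)$ on $(1,x_i)$. The value $W(G)$ depends only on the column space of $G$. Take orthonormal columns, let $G_V$ be the first $d$ rows, and put $\rho=k/\sqrt n$.

*Case 1: $\|G_V\|_{\rm op}\ge\rho$.* The frequencies are dense and $\operatorname{Cov}\{\mathrm E(V\mid Y)\}$ is nonsingular. So there is a fixed $F_0\in\mathcal F_{m_0}^d$, for some $m_0$, with $\operatorname{Cov}\{F_0(Y),V\}=I_d$. Then
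$$n^{-1}\sum F_0(y_i)\tilde x_i^T=(I_d,0)+O_p(n^{-1/2}).$$
Choose unit vectors $a,b$ with $b^TG_Va\ge\rho$, and take $g=\lambda(b^TF_0)a$ with $\lambda>0$. With high probability, uniformly in $G$, the objective is at least $n(\lambda\rho-C\lambda^2)$. Thus $W(G)\ge cn\rho^2=ck^2$.

*Case 2: $\|G_V\|_{\rm op}<\rho$, or $d=0$.* After a change of basis,
$$G^T\tilde x_i=u_i-\bar u+\Delta^T(v_i-\bar v),\qquad\|\Delta\|_{\rm op}\le2\rho.$$
Take $g=f$. By (S.17), the linear part of the objective differs from that of $J(f)$ by
$$O_p(\rho R_n)=O_p(k^2n^{-1/2+o(1)}+1)=o_p(\sqrt k),$$
because $k\le2n^{1/4}$.

The regression coefficients of $f(y_i)$ on $(1,x_i)$ are $O_p(R_n/n)$. Hence the vectors $\{e_i(f)^TG^T\tilde x_i\}_{i\le n}$ and $\{f(y_i)^Tu_i\}_{i\le n}$ differ in norm by
$$O_p\big(\sqrt k\,\rho\,n^{o(1)}+R_n/\sqrt n\big)=o_p(1).$$
The second vector has norm $O_p(\sqrt k)$. It follows that $W(G)\ge J(f)-o_p(\sqrt k)$, uniformly in this case.

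Since $\sqrt k\le CN$ and $N\le k$, the two cases and (S.16) give
$$T_d\ge rk+\theta^{-3/4}N\ge2rm+\frac m{\sqrt{\theta\log n}}$$
with probability at least $1-\theta(\log n)/m-o(1)$. ∎
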